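\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Reconstruction from projections under generic linear dynamics:
a proof by one block identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A projection that records $d$ numbers cannot determine an object
described by $n>d$ numbers, but several projections may do so if the
object evolves in a known way. Vixie and Sandine showed that, for a
fixed full rank projection and generic linear dynamics, each
measurement removes as much ambiguity as it possibly can. We give a
short proof of their theorem: the invertible dynamics with this
property form an open, dense set of full measure, both in the
stationary case and in the time-varying case with finitely many steps.
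The unmeasured coordinates form a smaller system whose projection and
dynamics are two disjoint blocks of the original matrix, so induction
and Fubini's theorem finish the job. No determinants or polynomials
are used, and no example of optimal dynamics has to be constructed.
Invertibility, which the original proof also assumes, cannot be
omitted from the assertion of openness.
\end{abstract}

\newpage
{\small\tableofcontents}
\newpage

\section[Introduction \textnormal{\\[1ex] \footnotesize We recall the
theorem and give away the proof.}]{Introduction}
\label{sec:intro}

Two different objects can cast the same radiograph. If both then evolve
under a known linear law, later radiographs may tell them apart. With
$n$ unknowns and $d$ numbers per radiograph, at least $n-kd$ dimensions
remain undetermined after $k$ radiographs, so at least
$\lceil n/d\rceil$ radiographs are needed. The main result of Vixie and
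Sandine \cite[Theorems 2 and 3]{VS} says that, for a fixed full rank
projection, generic invertible dynamics meet this bound at every step.

\bigskip

Here is the reason, in the stationary case. Choose coordinates in which
the projection reads the first $d$ entries of the state, and write the
dynamics as
\[
 L=\begin{pmatrix} * & P'\\ * & L'\end{pmatrix}.
\]
An invisible state $(0,y)$ moves to $(P'y,L'y)$. It is therefore
invisible in $k$ radiographs exactly when $y$, moved by $L'$ and
measured by $P'$, is invisible in $k-1$. This is the same problem with
$d$ fewer unknowns and one fewer radiograph. Since $P'$ and $L'$ share
no entries, we may first take $P'$ to have full rank and then choose
$L'$ by induction. The splitting is borrowed from the classical theory
of reduced-order observers \cite{Gop,Lue}. Our point is that it proves
the genericity theorem with almost no further work.

\bigskip

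Sections \ref{sec:problem} and \ref{sec:nota} set up the problem and
the notation. Section \ref{sec:trans} turns transversality into a
dimension count, and section \ref{sec:main} states and proves the
theorem. We compare the argument with earlier ones in section
\ref{sec:known}, try it on an example in section \ref{sec:ex}, and end
with a brief discussion.

\section[The Problem \textnormal{\\[1ex] \footnotesize An object moves,
a detector watches, and some motions go unnoticed.}]{The Problem}
\label{sec:problem}

The object at time $t=1,2,\dots$ is a vector $x_t\in\R^n$, and it
evolves by $x_{t+1}=L_tx_t$. The radiograph at time $t$ is $Px_t$,
where $P$ is a fixed $d\times n$ matrix of rank $d\geq1$. Let $N$ be
the null space of $P$. The ambiguity in the current state is described
by the subspaces
\[
 N_1=N,\qquad N_{k+1}=N\cap L_k(N_k).
\]
We want to know how often all of these intersections are transverse.

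\bigskip

We let the sequence $L=(L_t)$ have some period $r\geq1$, and identify
it with the point $(L_1,\dots,L_r)$ of $\R^{rn^2}$. This covers both
settings of \cite{VS}. Stationary dynamics have $r=1$, while arbitrary
dynamics in an experiment with $T$ radiographs have $r=T-1$.

\section[Notation \textnormal{\\[1ex] \footnotesize A few symbols, and
the one generic property that we start from.}]{Notation}
\label{sec:nota}

\begin{description}
\item[$a_+\equiv$] The larger of $a$ and $0$.
\item[$G\pitchfork H\equiv$] The subspaces $G,H$ of $\R^n$ are
transverse in the sense of \cite{VS}, that is,
$\dim(G\cap H)=(\dim G+\dim H-n)_+$.
\item[$K_k(P,L)\equiv$] The initial states that are invisible in the
first $k$ radiographs:
\[
 K_k(P,L)=\{x_1\in\R^n : P_1x_1=\dots=P_kx_k=0\},
 \qquad x_{t+1}=L_tx_t .
\]
Here $P=(P_t)$ may be a sequence of $d\times n$ matrices. A single
matrix is read as a constant sequence.
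\end{description}

A matrix has \emph{full rank} if it is injective or surjective. We call
a sequence full rank, or invertible, if each of its terms is. A set has
\emph{full measure} if its complement is Lebesgue null; such a set is
dense.

\bigskip

We use the familiar fact that \emph{the full rank matrices of a given
size form an open set of full measure}. (After transposing if
necessary, full rank means injective. An injective matrix is bounded
away from zero on the unit sphere, which gives openness. Each column
need only avoid the proper subspace spanned by the earlier ones, which
gives full measure by Fubini's theorem.)

\section[Transversality is a dimension count \textnormal{\\[1ex]
\footnotesize We track where the invisible motions begin instead of
where they end.}]{Transversality is a dimension count}
\label{sec:trans}

\begin{lem}
\label{lem:count}
Let $P$ be as in section \ref{sec:problem} and let $L$ be invertible.
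Then $L_k(N_k)\pitchfork N$ for all $k<T$ if and only if
\begin{equation}
\label{eq:opt}
 \dim K_k(P,L)=(n-kd)_+
\end{equation}
for all $k\leq T$.
\end{lem}

\begin{proof}
Consider the trajectories $x_1,\dots,x_k$ that lie in $N$. Their first
terms make up $K_k=K_k(P,L)$ and their last terms make up $N_k$. Since
$L$ is invertible, $K_k$, $N_k$ and $L_k(N_k)$ have the same dimension.
Hence $L_k(N_k)\pitchfork N$ says that
$\dim K_{k+1}=(\dim K_k-d)_+$. As $\dim K_1=n-d$, the lemma follows.
\end{proof}

\section[What is not seen is a smaller system \textnormal{\\[1ex]
\footnotesize One corner of the matrix plays the detector and another
plays the dynamics. The theorem follows.}]{What is not seen is a smaller
system}
\label{sec:main}

The next lemma contains the whole argument.

\begin{lem}
\label{lem:main}
Let $n,d,r,k\geq1$, and let $P$ be a full rank sequence of $d\times n$
matrices with period $r$. The set of $L\in\R^{rn^2}$ satisfying
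\eqref{eq:opt} is open and has full measure.
\end{lem}

\begin{proof}
Equation \eqref{eq:opt} says that the map
$x_1\mapsto(P_1x_1,\dots,P_kx_k)$ has full rank. This map depends
continuously on $L$, so the set is open, and in particular measurable.

\smallskip

For full measure we use induction on $k$, for all $n$ and $P$ at once.
If $k=1$ or $n\leq d$, then $K_k(P,L)=\ker P_1$ and every $L$ satisfies
\eqref{eq:opt}. Otherwise, complete $u_t=P_tx_t$ to linear coordinates
$(u_t,y_t)\in\R^d\times\R^{n-d}$ for the state at time $t$, making
these choices with period $r$ and independently of $L$. Rewriting $L$
in the new coordinates is an invertible linear change of variables in
$\R^{rn^2}$, so it preserves null sets. Write
\[
 L_t=\begin{pmatrix} * & P'_t\\ * & L'_t\end{pmatrix}.
\]
Whenever $u_t=0$, we have $u_{t+1}=P'_ty_t$ and $y_{t+1}=L'_ty_t$.
Therefore
\begin{equation}
\label{eq:block}
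 K_k(P,L)=\{0\}\times K_{k-1}(P',L').
\end{equation}
The sequences $P'$ and $L'$ have period $r$, and almost every $P'$ has
full rank. For each such $P'$, the induction hypothesis shows that for
almost every $L'$ the right side has dimension
\[
 \bigl((n-d)-(k-1)d\bigr)_+=(n-kd)_+ .
\]
Since $P'$, $L'$ and the starred blocks partition the entries of $L$,
Fubini's theorem completes the proof.
\end{proof}

\begin{thm}[Transverse Intersection Theorem of Vixie and Sandine]
\label{thm:main}
Fix a $d\times n$ matrix $P$ of rank $d\geq1$, and integers $T\geq2$
and $r\geq1$. Let $\mathfrak T$ be the set of invertible
$L\in\R^{rn^2}$ such that
\[
 L_k(N_k)\pitchfork N\qquad\text{for }1\leq k<T .
\]
Then $\mathfrak T$ is open, dense and of full measure in $\R^{rn^2}$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:count}, $\mathfrak T$ is the intersection of the set
of invertible $L$ with the sets of Lemma \ref{lem:main} for
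$k=1,\dots,T$. Each of these finitely many sets is open and has full
measure.
\end{proof}

{\bf Remark:} The case $r=T-1$ is Theorem 2 of \cite{VS}. The case
$r=1$ is their Theorem 3, including the full measure statement that
they add after its proof. If $T\geq n/d$ and $L\in\mathfrak T$, then
$K_T=N_T=\{0\}$. So $T$ radiographs determine the object, and
transversality holds for every $k\geq1$.

\bigskip

{\bf Remark:} In \cite{VS} invertibility is a standing assumption, made
just before Theorem 2 and not repeated in the statements. It is needed
for openness. Indeed, suppose $d<n$. The dynamics $L_t=0$ satisfy every
transversality condition, because $\{0\}\pitchfork N$. The nearby
dynamics $L_t=\varepsilon I$, $\varepsilon\neq0$, fail the first one,
because $N$ is not transverse to itself. Density and full measure do
survive when singular dynamics are admitted, since this only enlarges
$\mathfrak T$.

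\section[Relation to Known Results \textnormal{\\[1ex] \footnotesize
What is borrowed, from whom, and what has been saved.}]{Relation to
Known Results}
\label{sec:known}

In control theory the stationary theorem describes the generic
observability indices of a linear system. When both matrices are
allowed to vary, the dual statement about controllability indices is
classical; see Wonham \cite[Corollary 5.4]{Won}, and Tcho\'n \cite{Tch}
for a differential geometric proof.

\bigskip

Vixie and Sandine give two arguments. The one for time-varying dynamics
uses orthogonal projections, Sard's theorem and a nested choice of
countable dense sets. The one for stationary dynamics, whose core they
describe as well known and which they note can be adapted to the other
case, is the simplest earlier proof that we know. After passing to
orthogonal complements and inverses, it takes three steps. It expresses
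the rank condition through a minor of a matrix built from powers of
$L$. It exhibits a particular $L$, a shift, at which this minor does
not vanish. It then appeals to the fact that a nonzero polynomial has a
null zero set. The same method is in current use for block Krylov
spaces with a random starting block \cite[Theorem 9.13]{Chen}.

\bigskip

The complements and inverses are easily removed from that proof, and
what is left is also short. Our saving over it lies in what has to be
known and found: all three steps are replaced by induction on
\eqref{eq:block}. We never compute a power of $L$ or guess a good $L$,
and the only matrices whose generic rank we need in advance are those
with unconstrained entries. The same lines handle stationary and
time-varying dynamics. The polynomial method does keep one advantage,
namely that it applies to any linear family of dynamics in which a good
example is known.

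\bigskip

We claim no novelty for passing from $(P,L)$ to $(P',L')$. That the
smaller pair inherits observability is the lemma behind reduced-order
observers, found in Gopinath \cite{Gop} and Luenberger \cite{Lue}.
Repeating the step gives the staircase algorithm of Paige \cite{Pai}
and Van Dooren \cite{VD}. The closest uses of such a recursion known to
us are by Demmel and Edelman \cite{DE}, who count along the staircase
to find the dimension of the set of pencils with a given Kronecker
form, and by Ram \cite{Ram}, who counts observable pairs over a finite
field by restricting to smaller subspaces. Exposing one part of a
random matrix while the rest stays free is also familiar from Trotter's
tridiagonalization \cite{Tro}. What we add is the direct proof of
Theorem \ref{thm:main} from a single such step. None of these works is
needed to check it.

\section[A Numerical Example \textnormal{\\[1ex] \footnotesize A slow
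system is diagnosed, then cured by changing one entry.}]{A Numerical
Example}
\label{sec:ex}

The proof also shows where to look when the reduction is slow. Take
$n=6$ and $d=2$, and for $z\in\R^6$ put
\[
 Pz=(z_1,z_2),\qquad
 Lz=(z_6,\;z_1+\varepsilon z_4,\;z_2,\;z_3,\;z_4,\;z_5).
\]
For $\varepsilon=0$ this is the slow example of \cite{VS}, in which the
$N_k$ have dimensions $4,3,2,1,0$. The upper right block of $L$ is
\[
 P'=\begin{pmatrix}0&0&0&1\\0&\varepsilon&0&0\end{pmatrix},
\]
so the trouble at $\varepsilon=0$ is that $P'$ has rank one. For
$\varepsilon\neq0$ it has full rank, and the first three radiographs
are
\[
 (z_1,\;z_2),\qquad (z_6,\;z_1+\varepsilon z_4),\qquad
 (z_5,\;z_6+\varepsilon z_3).
\]
These determine $z$, and the dimensions become $4,2,0$.

\section[Summary and Discussion \textnormal{\\[1ex] \footnotesize The
argument in brief, and what it leaves alone.}]{Summary and Discussion}
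\label{sec:sum}

One radiograph removes $d$ unknowns and leaves a problem of the same
kind, whose projection and dynamics can be chosen independently. This
is why, for a fixed full rank projection, almost all linear dynamics
allow reconstruction from $\lceil n/d\rceil$ exact radiographs. We have
not addressed noise or the nonlinear conjectures of \cite{VS}. The
argument suggests two questions.

\begin{itemize}
\item In the example, reconstruction divides by $\varepsilon$. How much
of the poor conditioning reported in \cite{VS} is explained by small
singular values of the successive blocks $P',P'',\dots$?
\item Physical constraints tie the entries of $L$ together. Which
constrained families, such as discretized diffusions, leave enough
freedom in $P'$ and $L'$ for the induction to work?
\end{itemize}

\end{document}
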